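# Strong Consistency and Limit Laws in the Uniform Metric for Splines Interpolating the Empirical Distribution Function at Order Statistics

Claude

*Autonomous unpublished manuscript*

## Abstract

Let a sample of size $n$ have a density that is continuous and positive on $[0,1]$. We interpolate its empirical distribution function at every $k$-th order statistic by a spline of fixed odd degree $2p+1\ge3$, with end derivatives taken from local polynomial interpolation. For $k=o(n)$, the spline is strongly uniformly consistent if and only if eventually $k\ge2$. For $k=o(\sqrt n)$, it satisfies Donsker's theorem if and only if eventually $k\ge3$. For fixed $k$, its distance from the empirical distribution function has exact order $n^{1/k-1}(\ln n)^{(p-1)/k}$ and a Fréchet limit law. We also find the limit law of the Lebesgue constant of these random meshes. For the cubic spline with $k=2$, Smirnov's law is replaced by $\sqrt{2\pi}\,ze^{-z^2}I_\nu(z^2)$, where the Bessel index $\nu\in(0.71,0.92)$ does not depend on the density.

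## Keywords

Spline Estimation, Strong Consistency, Uniform Metric, Order Statistics, Lebesgue Constant, Bessel Bridge

## 1. Introduction

Fix an integer $p\ge1$ and consider a mesh
$$\Delta_N:\ 0=x_0<x_1<\dots<x_N=1,\qquad N\ge p,\tag{1}$$
with cells $J_\ell=[x_{\ell-1},x_\ell]$ of length $h_\ell$. A *spline* on this mesh is a function with $2p$ continuous derivatives that is a polynomial of degree at most $2p+1$ on each cell. We write $\|\cdot\|$ for the uniform norm.

**Definition.** For data $y=(y_0,\dots,y_N)$, let $S(x;y)$ be the spline such that:

a) $S(x_i;y)=y_i$ for all $i$;

b) its derivatives of orders $1,\dots,p$ at $0$ are those of the polynomial of degree at most $p$ through the first $p+1$ data points, and likewise at $1$.

This spline exists and is unique [1]. For $p=1$ it is the cubic spline with the boundary conditions of Muminov and Soatov [2, Theorem 1]. The *Lebesgue constant* of the mesh is $\sup\{\|S(\cdot;y)\|:\max_i|y_i|\le1\}$.

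Throughout, $X_1,X_2,\dots$ are independent with distribution function $F$, whose density $f$ is concentrated on $[0,1]$ and is **continuous and positive** there. Let $F_n$ be the empirical distribution function and $X_{(i)}$ the order statistics of the first $n$ observations. For an integer $k\ge1$, take
$$N=\lfloor (n+1)/k\rfloor,\qquad x_i=X_{(ik)}\quad(0<i<N),\qquad y_i=F_n(x_i)\quad(0\le i\le N).$$
Denote the resulting spline by $S_n$ and the Lebesgue constant by $\Lambda_n$. For $k=1$, every observation is a node.

In [2] the mesh is uniform, the expected number of observations per cell grows faster than $\ln n$, and the object of study is the derivative of the spline. We ask how few observations per cell the spline *itself* needs in order to estimate $F$. Since $S_n$ agrees with $F_n$ at the nodes, one might expect any number to do. However, close nodes make the spline overshoot. For fixed $k$, the error $\|S_n-F\|$ turns out to have the following order in probability.

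| | cubic, $p=1$ | higher degree, $p\ge2$ |
|---|---|---|
| $k=1$ | $1$, with a Fréchet limit | $(\ln n)^{p-1}$ |
| $k=2$ | $n^{-1/2}$, not Kolmogorov's law | $n^{-1/2}(\ln n)^{(p-1)/2}$ |
| $k\ge3$ | $n^{-1/2}$, Kolmogorov's law | $n^{-1/2}$, Kolmogorov's law |

Theorem 1 gives the limit laws of $\|S_n-F_n\|$ and $\Lambda_n$ for all fixed $p$ and $k$. Theorem 2 treats the critical case $p=1$, $k=2$. Theorem 3 gives necessary and sufficient conditions for strong consistency and for Donsker's theorem when $k$ varies with $n$. The limit laws involve moments of one explicit random spline. We bound these moments in the cubic case but do not evaluate them in closed form.

Spline density estimates originate with Boneva, Kendall and Stefanov [3]. They were analysed on uniform meshes by Wahba [4], by Lii [5] and in [2]. The closest work is that of Wahba [6], who placed the nodes at order statistics and studied the density estimate with growing $k$. Piecewise linear interpolants of $F_n$, which cannot overshoot, are treated in [7]. Divergence of cubic interpolation on specially constructed meshes is classical [8], [9], and spikes caused by small random spacings appear in the work of Joshi, Vardi and Srebro [10] on interpolating neural networks. We know of no earlier limit law for the uniform error of $S_n$ with bounded $k$, or for the Lebesgue constant of spline interpolation at independent nodes.

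The combination of a Gaussian path with Poisson spikes in Theorem 2 was found for perturbed random walks by Wang [11] and by Iksanov and Pilipenko [12]. Our main tool from spline theory is an estimate of Passenbrunner and Shadrin [13], which rests on Shadrin's theorem [14].

## 2. Auxiliary Results

Lemmas 1–5 are deterministic and hold for a mesh on any interval. In them, $C$ and $\gamma\in(0,1)$ depend only on $p$.

Put $x_i=x_0$ for $i<0$ and $x_i=x_N$ for $i>N$. Let $b_i$, $-p\le i<N$, be the B-splines of degree $p$ with supports $[x_i,x_{i+p+1}]$, normalized to sum to one. For a spline $s$, define the divided differences
$$d_j(s)=[x_j,\dots,x_{j+p}]s,\qquad -p\le j\le N.$$
If $s=S(\cdot;y)$, we write $d_j(y)$. Condition b) gives $d_j(y)=d_0(y)$ for $j<0$ and $d_j(y)=d_{N-p}(y)$ for $j>N-p$.

### 2.1. Lemma 1 [13, Theorem 1.2]

*The inverse $(g_{ij})$ of the Gram matrix $(\int b_ib_j)$ satisfies $|g_{ij}|\le C\gamma^{|i-j|}/h_{ij}$. Here $h_{ij}$ is the length of the longest cell in the convex hull of the supports of $b_i$ and $b_j$.*

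The next lemma is a local form of the mesh-independent bounds for the middle derivatives due to Shadrin [14] and Volkov [15].

### 2.2. Lemma 2

*Let $s$ be a spline and $D_\ell=\sum_j\gamma^{|\ell-j|}|d_j(s)|$. Let $\kappa_\ell$ be the least length of a B-spline support containing $J_\ell$. Then on $J_\ell$,*
$$|s^{(p)}|\le CD_\ell,\qquad |s^{(p+1)}|\le CD_\ell/\kappa_\ell .$$

**Proof.** Write $s^{(p+1)}=\sum_i\beta_ib_i$. Peano's formula for divided differences gives $\int b_js^{(p+1)}=p!\,(d_{j+1}-d_j)$. Hence
$$\beta_i=p!\sum_jg_{ij}(d_{j+1}-d_j).$$
Since $h_{ij}\ge(x_{i+p+1}-x_i)/(p+1)$, Lemma 1 gives $|\beta_i|\le CD_\ell/\kappa_\ell$ whenever the support of $b_i$ contains $J_\ell$. This proves the second bound.

As $\kappa_\ell\ge h_\ell$, the variation of $s^{(p)}$ on $J_\ell$ is at most $CD_\ell$. Moreover, $s^{(p)}$ takes the value $p!\,d_{\ell-1}$ in $[x_{\ell-1},x_{\ell-1+p}]$, and $D_{\ell+1}\le D_\ell/\gamma$. The first bound follows. ∎

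Put $\ell'=\min(\ell-1,N-p)$ and $H_\ell=x_{\ell'+p}-x_{\ell'}$, so that $J_\ell\subset[x_{\ell'},x_{\ell'+p}]$. For $0\le j\le N-p$, let
$$\omega_j(x)=(x_{j+p}-x_j)\prod_{r=1}^{p-1}(x-x_{j+r}).$$
Let $T_j$ be the spline $S(\cdot;y)$ with $y_i=0$ for $i\le j$ and $y_i=\omega_j(x_i)$ for $i>j$. On $J_\ell$, define
$$R_j=T_j\ \text{ if }\ell'\le j,\qquad R_j=T_j-\omega_j\ \text{ if }\ell'>j.$$
A node shared by two cells is assigned to the left one.

### 2.3. Lemma 3

*Suppose $|y_i-y_{i-1}|\le\delta$ for all $i$. Then for $0\le j\le N-p$ and $x\in J_\ell$,*
$$|d_j(y)|\le\frac{\delta}{h_{j+1}\cdots h_{j+p}},\qquad |R_j(x)|\le C\gamma^{|\ell-j|}H_\ell^p,\tag{2}$$
$$\Big|S(x;y)-y_{\ell'}-\sum_{j=0}^{N-p}d_j(y)R_j(x)\Big|\le\delta\sum_{r=1}^{p-1}\frac{H_\ell^r}{h_{\ell'+1}\cdots h_{\ell'+r}}.\tag{3}$$

**Proof.** Put $G_{i,r}=h_{i+1}\cdots h_{i+r}\,[x_i,\dots,x_{i+r}]y$. Then $G_{i,1}=y_{i+1}-y_i$, and for $r\ge2$,
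$$G_{i,r}=\frac{h_{i+1}G_{i+1,r-1}-h_{i+r}G_{i,r-1}}{h_{i+1}+\dots+h_{i+r}}.\tag{4}$$
By induction $|G_{i,r}|\le\delta$, which gives the first bound in (2).

The data of $T_j$ vanish for $i\le j+p-1$ and agree with $\omega_j$, of degree $p-1$, for $i\ge j+1$. Hence, for $0\le i\le N-p$, we have $d_i(T_j)=0$ if $i\ne j$, and $d_j(T_j)=1$. By Lemma 2,
$$|T_j^{(p)}|\le C\gamma^{|\ell-j|}\quad\text{on }J_\ell.\tag{5}$$

Let $P_\ell$ denote interpolation by polynomials of degree less than $p$ at $x_{\ell'},\dots,x_{\ell'+p-1}$. Then $R_j=T_j-P_\ell T_j$ on $J_\ell$. The Lagrange remainder formula and (5) give the second bound in (2).

The spline interpolation reproduces polynomials of degree less than $p$. Therefore $S-\sum_jd_j(y)T_j$ is such a polynomial, and $S-P_\ell S=\sum_jd_j(y)R_j$ on $J_\ell$. Newton's formula for $P_\ell S$, together with $|G_{i,r}|\le\delta$, gives (3). ∎

Put $d_j^*=\sup\{|d_j(y)|:\max_i|y_i|\le1\}$.

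### 2.4. Lemma 4

*Let $h_{j+1},\dots,h_{j+p}$ vary so that their ordering is fixed and all their mutual ratios tend to $0$ or $\infty$. Then, for the data $y_i=i$,*
$$h_{j+1}\cdots h_{j+p}\,d_j(y)\to\sigma,\qquad h_{j+1}\cdots h_{j+p}\,d_j^*\to2|\sigma|,$$
*where $\sigma\in\{-1,0,1\}$ depends only on the ordering. Exactly $2^{p-1}$ of the $p!$ orderings have $\sigma\ne0$. For $p=1$ we have $\sigma=1$.*

**Proof.** Use (4) and induction on $p$. If the largest length comes first, then $G_{j,p}-G_{j+1,p-1}\to0$. If it comes last, then $G_{j,p}+G_{j,p-1}\to0$. Otherwise $G_{j,p}\to0$. Thus the number of orderings with a nonzero limit doubles at each step.

The coefficients of a divided difference alternate in sign, so $d_j^*$ is attained at $y_i=(-1)^i$. For these data the same induction starts from $G_{i,1}=\pm2$ instead of $1$. ∎

The next lemma describes the spike that forms when $p+1$ nodes merge.

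### 2.5. Lemma 5

1) *Let $0=\tau_0<\tau_1<\dots\to\infty$. There is exactly one spline $\phi_\tau$ on $[0,\infty)$ with nodes $\tau_i$ and bounded $p$-th derivative such that*
$$\phi_\tau(\tau_i)=0\ \ (i\ge0),\qquad \phi_\tau^{(r)}(0)=0\ \ (r<p),\qquad\phi_\tau^{(p)}(0)=p!.$$
*On $[\tau_{\ell-1},\tau_\ell]$ it satisfies $|\phi_\tau|\le C\gamma^\ell\tau_{\ell+p}^p$.*

2) *For two such sequences $\tau,\tau'$, put*
$$\Phi(x)=\phi_\tau(x)\ \ (x\ge0),\qquad \Phi(x)=(-1)^p\phi_{\tau'}(-x)\ \ (x<0).\tag{6}$$
*Consider a sequence of meshes and indices $j$ with $j\to\infty$ and $N-j\to\infty$. Suppose that $x_j,\dots,x_{j+p}\to0$, and that $x_{j+p+i}\to\tau_i$ and $x_{j-i}\to-\tau_i'$ for every $i\ge1$. Suppose also that $h_\ell\le K(1+|\ell-j|)$ for all $\ell$, with $K$ fixed. Then $\sup(\pm R_j)\to\sup(\pm\Phi)$.*

**Proof.** 1) Let $\phi_L$ be the spline on $[0,\tau_L]$ with the stated data and with vanishing derivatives of orders $1,\dots,p$ at $\tau_L$. Then $d_{-p}(\phi_L)=1$, and all other $d_i(\phi_L)$ vanish. By Lemma 2, $|\phi_L^{(p)}|\le C\gamma^\ell$ on the $\ell$-th cell. The Lagrange remainder formula at $p$ consecutive zeros gives the stated bound for $\phi_L$. Along a subsequence the polynomial pieces converge, and the limit has all the required properties.

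Let $u$ be the difference of two solutions, restricted to $[0,\tau_L]$. Then $d_i(u)=0$ for $i\le L-p$, and the remaining $d_i(u)$ are bounded independently of $L$. Lemma 2 gives $|u^{(p)}|\le C\|u^{(p)}\|\gamma^{L-\ell}$ on the $\ell$-th cell. Letting $L\to\infty$ gives $u^{(p)}=0$, and so $u=0$. In particular the whole sequence $\phi_L$ converges, and $\phi_\tau$ is measurable in $\tau$.

2) Call $[x_j,x_{j+p}]$ the cluster. The spline $T_j$ has $p$ zeros there, and $T_j^{(p)}$ is bounded by (5). By Rolle's theorem, $T_j^{(r)}\to0$ uniformly on the cluster for $r<p$. Consequently $T_j$ is uniformly bounded on compact sets.

A B-spline support containing a cell of the cluster also contains $J_j$ or $J_{j+p+1}$, and the lengths of these two cells stay away from zero. By Lemma 2, $T_j^{(p+1)}$ is therefore bounded on the cluster. Since $d_j(T_j)=1$, it follows that $T_j^{(p)}\to p!$ uniformly there.

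Every subsequence has a further subsequence along which the polynomial pieces outside the cluster converge. Since $\omega_j\to0$ locally uniformly, the limit vanishes at all $\tau_i$ and $-\tau_i'$. By the uniqueness in part 1), the limit is $\Phi$. Hence $R_j\to\Phi$ locally uniformly. By (2), $R_j$ is uniformly small outside large compact sets, and the assertion follows. ∎

We now turn to random meshes. Until Theorem 3, $k$ is fixed and constants may depend on $p$, $k$ and $f$.

Let $\Gamma_i$ be the partial sums of independent standard exponential variables. For each $n$ we may take $F(X_{(i)})=\Gamma_i/\Gamma_{n+1}$. The variables $\zeta_i=\Gamma_{ik}-\Gamma_{(i-1)k}$ are independent with the Gamma$(k)$ law, and
$$h_i=\frac{\zeta_i}{\Gamma_{n+1}f(\bar x_i)}\quad\text{for some }\bar x_i\in J_i,\qquad i<N.\tag{7}$$
For $i=N$ the numerator is replaced by a number in $[\zeta_N,\zeta_N+\zeta_{N+1}]$. The increments of the data $F_n(x_i)$ equal $k/n$, except for the last, which lies in $[0,2k/n]$.

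In (6), let $\tau$ and $\tau'$ be the partial sums of two independent sequences of independent Gamma$(k)$ variables. Put
$$V^\pm=\sup(\pm\Phi),\qquad V=\max(V^+,V^-).$$
Their joint law depends only on $p$ and $k$. By Lemma 5, $V$ is positive and has all moments.

### 2.6. Lemma 6

*For $r\ge1$, let $\eta=(\zeta_1\cdots\zeta_r)^{-1}$. As $t\to\infty$,*
$$\mathbb P(\eta>t)\sim\frac{t^{-k}(\ln t)^{r-1}}{k\,(r-1)!\,((k-1)!)^r}.$$
*Given $\eta>t$, the following hold:*

- *$\eta/t$ converges in law to a variable with tail $v^{-k}$, $v\ge1$;*
- *the ordering of $\zeta_1,\dots,\zeta_r$ is uniform and independent of $\eta$;*
- *in probability, $\max_i\zeta_i\to0$ and $|\ln(\zeta_i/\zeta_{i'})|\to\infty$ for $i\ne i'$.*

**Proof.** The variable $-\ln\zeta_i$ has density $e^{-ks}g(s)/(k-1)!$, where $g(s)=\exp(-e^{-s})$. Put $s=\ln\eta$ and $u_i=-(\ln\zeta_i)/s$, so that $\sum u_i=1$. For $s>0$ the joint density of $(s,u_1,\dots,u_{r-1})$ is
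$$((k-1)!)^{-r}e^{-ks}s^{r-1}\prod_{i=1}^rg(su_i).$$
For $s\ge1$ the product is at most $\exp(-\sum_i\max(-u_i,0))$, which is integrable on the hyperplane $\sum u_i=1$. As $s\to\infty$, it tends almost everywhere to the indicator of the simplex, whose volume is $1/(r-1)!$.

Dominated convergence gives the tail formula and shows that $(u_i)$ is asymptotically uniform on the simplex. This yields the first and third assertions. The second follows from exchangeability. ∎

Introduce the notation
$$t_n=\big(n(\ln n)^{p-1}\big)^{1/k},\qquad a_n=t_n/n,\qquad \eta_j=(\zeta_{j+1}\cdots\zeta_{j+p})^{-1}.$$
For $\varepsilon>0$, let $E_j=\{k\eta_j>\varepsilon t_n\}$, and let $A$ be the set of $j\in[0,N-p]$ for which $E_j$ occurs. By Lemma 6,
$$N\,\mathbb P(E_j)\to c_0\varepsilon^{-k},\qquad c_0=\frac{k^{k-p-1}}{(p-1)!\,((k-1)!)^p}.\tag{8}$$
We write $\xi\approx\xi'$ if $\lim_{\varepsilon\to0}\limsup_{n}\mathbb P(|\xi-\xi'|>\theta)=0$ for every $\theta>0$.

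### 2.7. Lemma 7

*There are random variables $\rho=\rho_{n,\varepsilon}$ with $\rho/t_n\approx0$ such that, for all data with increments bounded by $\delta$ and all $x\in J_\ell$,*
$$\Big|S(x;y)-y_{\ell'}-\sum_{j\in A,\ |j-\ell|\le n^{1/3}}d_j(y)R_j(x)\Big|\le\delta\rho .$$
*Also $|d_j(y)R_j(x)|\le\delta\rho$ whenever $|j-\ell|>n^{1/3}$.*

**Proof.** Put $w_\ell=\zeta_{\ell'+1}+\dots+\zeta_{\ell'+p+1}$. By Lemma 3 and (7), we may take $\rho=C(\rho_1+\rho_2+\rho_3)$, where
$$\rho_1=\max_\ell\sum_{j\notin A}\gamma^{|\ell-j|}w_\ell^p\eta_j,\qquad \rho_2=\max_\ell\sum_{r=1}^{p-1}\frac{w_\ell^r}{\zeta_{\ell'+1}\cdots\zeta_{\ell'+r}},\qquad \rho_3=\gamma^{n^{1/3}}\max_\ell w_\ell^p\max_j\eta_j .$$
Since $\max w_\ell=O_P(\ln n)$ and $\max\eta_j=O_P(t_n)$, we have $\rho_3\to0$ in probability.

Let $\eta$ be the reciprocal of a product of $r\le p$ consecutive $\zeta_i$. We have $w_\ell^{r(k+1)}\le Ce^{w_\ell/2}$. Up to a constant factor, weighting by $e^{w_\ell/2}$ has the effect of doubling each $\zeta_i$ that occurs in $w_\ell$. This multiplies $\eta$ by a factor in $[2^{-p},1]$. Lemma 6 therefore gives, for large $t$ and uniformly in the indices,
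$$\mathbb E\big[(w_\ell^r\eta)^{k+1};\ \eta\le t\big]\le C\,\mathbb E\big[\eta^{k+1};\ \eta\le2^pt\big]\le Ct(\ln t)^{r-1}.\tag{9}$$

Apply (9) with $r=p$ and $t=\varepsilon t_n/k$. The inequalities of Minkowski and Markov give, for large $n$,
$$\mathbb P(\rho_1>\theta t_n)\le\frac{CN\varepsilon t_n(\ln t_n)^{p-1}}{(\theta t_n)^{k+1}}\le C\varepsilon\theta^{-k-1}.$$
For $r<p$, apply (9) with $t=t_n$ and add $\mathbb P(\eta>t_n)$. This gives
$$\mathbb P(w_\ell^r\eta>\theta t_n)=O\big(t_n^{-k}(\ln n)^{r-1}\big)=o(1/n).$$
Hence $\rho_2/t_n\to0$ in probability. ∎

Let $W_n$ be the polygonal function on $[0,1]$ with $W_n(i/N)=\sqrt n\,(F_n(x_i)-F(x_i))$. With $d_j$ computed from the data $F_n(x_i)$, define marks $M_j=(M_j^+,M_j^-,M_j^*)$ by
$$M_j^\pm=a_n^{-1}\sup(\pm d_jR_j),\qquad M_j^*=\frac{k}{2t_n}\,d_j^*\,\|R_j\| .$$
They are nonnegative because $R_j(0)=0$.

Let $\sigma$ be the value in Lemma 4 for a uniformly random ordering independent of $\Phi$, and put
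$$\mathbf m=\big(\sup(\sigma\Phi),\ \sup(-\sigma\Phi),\ |\sigma|V\big).$$
Let $\Pi$ be a Poisson process of triples $(u,v,\mathbf m)$, with $u\in[0,1]$ and $v>0$, of intensity
$$c_0\,du\cdot kv^{-k-1}dv\cdot\mathbb P(\mathbf m\in\cdot).$$
Let $\Pi_\varepsilon$ be the finite configuration of the points $(u,v\mathbf m)$ with $v>\varepsilon$. Finally, let $B$ be a Brownian bridge independent of $\Pi$.

### 2.8. Lemma 8

*Fix $\varepsilon>0$. With probability tending to one, the elements of $A$ are at distance at least $\sqrt n$ from each other and from $0$ and $N$. Moreover,*
$$\big(W_n,\ \{(j/N,M_j):j\in A\}\big)\Rightarrow(B,\Pi_\varepsilon).$$

**Proof.** Call a tuple $j_1<\dots<j_r$ *separated* if it has the stated distance property.

*Step 1: tuples that are not separated.* For $1\le i<p$,
$$\eta_{j+i}=\eta_j\,\frac{\zeta_{j+1}\cdots\zeta_{j+i}}{\zeta_{j+p+1}\cdots\zeta_{j+p+i}}.$$
Given $E_j$, Lemma 6 shows that $\eta_j/t_n$ is tight and the numerator tends to zero, while the denominator keeps its law. Thus $\mathbb P(E_j\cap E_{j+i})=o(1/n)$.

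Split an $r$-tuple into maximal chains whose consecutive differences are less than $p$. Different chains depend on disjoint sets of variables. There are $O(n^q)$ tuples with $q$ chains. If $q<r$, each has $\mathbb P(\bigcap E_{j_i})=o(n^{-q})$. If $q=r$, this probability is $O(n^{-r})$, and only $o(n^r)$ such tuples fail to be separated.

So the sum of $\mathbb P(\bigcap E_{j_i})$ over the nonseparated $r$-tuples tends to zero. The cases $r=1,2$ prove the first assertion.

*Step 2: separated tuples.* Take any sequence of separated $r$-tuples and condition on $\bigcap E_{j_i}$. The $r$ clusters $(\zeta_{j_i+1},\dots,\zeta_{j_i+p})$ are then independent, with the law described in Lemma 6. The other $\zeta_\ell$ are unaffected.

We realize these conditional laws on one probability space. For the clusters we use Skorokhod's representation. Thus almost surely the entries of each cluster tend to zero, their mutual ratios tend to $0$ or $\infty$, their ordering is eventually constant, and $k\eta_{j_i}/t_n\to Y_i$, where $\mathbb P(Y_i>v)=(\varepsilon/v)^k$ for $v\ge\varepsilon$.

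The other $\zeta_\ell$ are read from $2r$ fixed independent Gamma$(k)$ sequences, one running to the left and one to the right of each cluster. Each index is served by the nearest cluster. Almost surely, $\Gamma_{n+1}\to\infty$ and $\zeta_\ell\le K(1+|\ell-j_i|)$ for all $n,\ell,i$, with a finite random $K$.

Rescale the mesh by $x\mapsto(x-x_{j_i})\Gamma_{n+1}f(x_{j_i})$. This does not change the marks. By (7) and the uniform continuity and positivity of $f$, the rescaled mesh satisfies the hypotheses of Lemmas 4 and 5. In addition, the product of its $p$ cluster lengths is asymptotic to $1/\eta_{j_i}$. Therefore $M_{j_i}\to Y_i\mathbf m_i$ almost surely, where the $\mathbf m_i$ are copies of $\mathbf m$ and all $Y_i,\mathbf m_i$ are independent.

Up to $o_P(1)$, $W_n$ is a tied-down partial sum process of the $\zeta_\ell$. Fix $L$, and replace the clusters and the first $L$ terms of each of the $2r$ sequences by fresh Gamma$(k)$ variables. This changes $W_n$ by $o_P(1)$, and the modified process converges to $B$ by Donsker's theorem. The limiting marks can be approximated in probability by functions of the $Y_i$, the orderings, and the first $L$ terms of these sequences. Hence $W_n$ converges to a Brownian bridge independent of the limiting marks.

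The sequence of tuples was arbitrary, so the convergence is uniform over separated tuples.

*Step 3: the point process.* Let $\mu_\varepsilon$ be the intensity of $\Pi_\varepsilon$. Let $\varphi\ge0$ be bounded and continuous on $C[0,1]$, and let $\psi$ be continuous with values in $[0,1]$. Steps 1 and 2 and (8) give, for each $r$,
$$\mathbb E\Big[\varphi(W_n)\sum_{j_1<\dots<j_r\in A}\ \prod_{i=1}^r\psi(j_i/N,M_{j_i})\Big]\to\mathbb E\varphi(B)\,\frac{(\int\psi\,d\mu_\varepsilon)^r}{r!}.$$
By the Bonferroni inequalities,
$$\mathbb E\Big[\varphi(W_n)\prod_{j\in A}\big(1-\psi(j/N,M_j)\big)\Big]\to\mathbb E\varphi(B)\exp\Big(-\int\psi\,d\mu_\varepsilon\Big).$$
This is convergence of the joint Laplace functionals, and the lemma follows. ∎

## 3. Main Results and Proofs

The assumptions on $f$ made in Section 1 remain in force.

### 3.1. Theorem 1

*Let $p,k\ge1$ be fixed, and put*
$$a_n=n^{1/k-1}(\ln n)^{(p-1)/k},\qquad c=\frac{2^{p-1}k^{k-p-1}}{p!\,(p-1)!\,((k-1)!)^p}.$$

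1) *For every $z>0$,*
$$\mathbb P\big(\|S_n-F_n\|\le za_n\big)\to\exp\big(-c\,\mathbb EV^k\,z^{-k}\big).$$

2) *In probability, $\dfrac{k\Lambda_n}{2n\|S_n-F_n\|}\to1$. In particular, for $k=1$,*
$$\mathbb P\big(\Lambda_n\le z\,n(\ln n)^{p-1}\big)\to\exp(-2c\,\mathbb EV/z).$$

3) *For $k=1$, we have $\limsup_n\|S_n-F\|=\infty$ with probability one.*

**Proof.** By Lemma 8, with probability tending to one the sum in Lemma 7 has at most one term for each $\ell$.

Apply Lemma 7 to the data $F_n(x_i)$ with $\delta=2k/n$, noting that $|F_n(x)-y_{\ell'}|\le p\delta$ on $J_\ell$. Apply it also to all data bounded by one, with $\delta=2$. We obtain
$$\frac{\|S_n-F_n\|}{a_n}\approx\max_{j\in A}\max(M_j^+,M_j^-),\qquad\frac{k\Lambda_n}{2t_n}\approx\max_{j\in A}M_j^*,$$
where an empty maximum is zero.

By Lemma 8, the two right sides converge jointly to the same variable $\max\{v|\sigma|V:v>\varepsilon\}$, the maximum being taken over $\Pi$. As $\varepsilon\to0$, this variable increases to the maximum $Z$ over all of $\Pi$. Since $\mathbb P(\sigma\ne0)=2^{p-1}/p!$,
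$$\mathbb P(Z\le z)=\exp\Big(-c_0\frac{2^{p-1}}{p!}\,\mathbb EV^k\,z^{-k}\Big).$$
By [16, Theorem 3.2], the two left sides converge jointly to $(Z,Z)$. As $Z>0$ almost surely, this proves 1) and 2).

For $k=1$ we have $a_n\ge1$. By 1) and Fatou's lemma, $\limsup\|S_n-F\|$ exceeds any given level with positive probability. It is invariant under finite permutations of the observations, so 3) follows from the Hewitt–Savage law. ∎

Part 2) says that $F_n$, although monotone, is asymptotically an extremal input for the interpolation. It produces half the norm of the worst data bounded by its step $k/n$.

In the cubic case $\phi_\tau$ can be written down. Put $\zeta_i=\tau_i-\tau_{i-1}$ and $s_i=\phi_\tau'(\tau_i)$, so that $s_0=1$. Continuity of the second derivative means
$$\frac{s_{i-1}+2s_i}{\zeta_i}+\frac{2s_i+s_{i+1}}{\zeta_{i+1}}=0.$$
Solve this system backwards for the splines $\phi_L$ of Lemma 5 and let $L\to\infty$. The result is $s_i=-q_is_{i-1}$, where
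$$q_i=\frac1{2+(2-q_{i+1})\zeta_i/\zeta_{i+1}}\in[0,\tfrac12],$$
$$\phi_\tau(\tau_{i-1}+u\zeta_i)=s_{i-1}\zeta_i\,u(1-u)(1-u+q_iu),\qquad0\le u\le1.\tag{10}$$
The maximum over $u$ of $u(1-u)(1-u+q_iu)$ lies between $4/27$ and $1/\sqrt{27}$.

For $k=1$, the two cells next to the origin give $\mathbb EV\ge\frac4{27}\cdot\frac32=\frac29$. So for the cubic spline through all the observations, the limit law of $\|S_n-F\|$ has median $\mathbb EV/\ln2>0.32$.

### 3.2. Theorem 2

*Let $p=1$ and $k=2$, and put $\lambda=\mathbb E(V^+)^2$ and $\nu=\sqrt{1/4+2\lambda}$. Then $32/243\le\lambda\le8/27$, and for every $z>0$,*
$$\mathbb P\Big(\sqrt n\,\sup_x\,(S_n(x)-F(x))\le z\Big)\to\sqrt{2\pi}\,z\,e^{-z^2}I_\nu(z^2),\tag{11}$$
*where $I_\nu$ is the modified Bessel function. Further,*
$$\mathbb P\big(\sqrt n\,\|S_n-F\|\le z\big)\to\mathbb E\Big[\mathbf 1_{\{\|B\|<z\}}\exp\Big(-\int_0^1\Theta(z-B_u,\,z+B_u)\,du\Big)\Big],\tag{12}$$
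*where $\Theta(\alpha,\beta)=\mathbb E\big[\max(V^+/\alpha,V^-/\beta)^2\big]$.*

For $\nu=1/2$, the right side of (11) would be Smirnov's law $1-e^{-2z^2}$. Here $0.71<\nu<0.92$, and the upper tail of the law (11) is asymptotic to $\lambda z^{-2}$.

**Proof.** In this case $a_n=n^{-1/2}$, $c_0=1$, $\sigma=1$ and $\ell'=\ell-1$. Uniformly in $\ell$ and $x\in J_\ell$,
$$\sqrt n\,(y_{\ell-1}-F(x))=W_n((\ell-1)/N)+O_P(n^{-1/2}\ln n).$$
By tightness, $W_n$ varies by $o_P(1)$ over any $O(n^{1/3})$ consecutive nodes. Lemmas 7 and 8 now give, for both signs,
$$\sqrt n\sup\big(\pm(S_n-F)\big)\approx\max\Big\{\sup(\pm W_n),\ \max_{j\in A}\big(\pm W_n(j/N)+M_j^\pm\big)\Big\}.$$
Let $n\to\infty$ and then $\varepsilon\to0$, as in the proof of Theorem 1. The two suprema converge jointly to
$$\max\Big\{\sup(\pm B),\ \sup_{\Pi}\,(\pm B_u+vV^\pm)\Big\}.$$

Condition on a path $B$ with $\|B\|<z$. The number of points of $\Pi$ with $B_u+vV^+>z$ or $-B_u+vV^->z$ is Poisson with mean $\int_0^1\Theta(z-B_u,z+B_u)\,du$. This proves (12), because its right side is continuous in $z$ by dominated convergence.

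The same argument shows that the limit in (11) is
$$\mathbb E\Big[\mathbf 1_{\{\sup B<z\}}\exp\Big(-\lambda\int_0^1\frac{du}{(z-B_u)^2}\Big)\Big].\tag{13}$$
The event $\{\sup B<z\}$ has probability $1-e^{-2z^2}=\sqrt{2\pi}\,ze^{-z^2}I_{1/2}(z^2)$. Given this event, $z-B$ is a Bessel bridge of index $1/2$ from $z$ to $z$.

For a Bessel bridge $Q$ of index $\mu\ge0$ from $z$ to $z$ on $[0,1]$, and for $\nu\ge\mu$, it is known [17] that
$$\mathbb E\exp\Big(-\frac{\nu^2-\mu^2}2\int_0^1Q_u^{-2}\,du\Big)=\frac{I_\nu(z^2)}{I_\mu(z^2)}.$$
With $\mu=1/2$, this turns (13) into (11).

It remains to bound $\lambda$. By (10), $\Phi$ is positive only on the odd cells to the right of zero and on the even cells to the left. On the $i$-th cell of either side, $|\Phi|$ is at most $2^{1-i}/\sqrt{27}$ times the length of the cell. Also $V^+\ge4\zeta_1/27$. Since $\mathbb E\zeta_1^2=6$,
$$\frac{32}{243}=6\Big(\frac4{27}\Big)^2\le\lambda\le\frac6{27}\sum_{i\ge1}4^{1-i}=\frac8{27}.\qquad∎$$

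**Remark.** Theorem 1, part 1), and Theorem 2 remain true if condition b) is replaced by any boundary values with $S^{(r)}(0),S^{(r)}(1)=O_P(n^{r-1})$ for $1\le r\le p$. In the cubic case this covers all stochastically bounded end slopes, including those of the four-point rule of [2, Theorem 2] adapted to our mesh.

Indeed, the values in b) are themselves of this order. The difference of the two splines vanishes at the nodes, and its only nonzero $d_j$ are those with $j<0$ or $j>N-p$, which are $O_P(n^{p-1})$. By Lemma 2, this difference is at most $O_P(n^{p-1})(\gamma^\ell+\gamma^{N-\ell})H_\ell^p$ on $J_\ell$. Its norm is therefore $O_P(1/n)=o_P(a_n)$.

### 3.3. Theorem 3

*Let $p\ge1$ be fixed, and let $k=k_n$ be a sequence of positive integers.*

1) *Suppose $k_n=o(n)$. Then $\|S_n-F\|\to0$ with probability one if and only if $k_n\ge2$ for all large $n$. The same condition is necessary and sufficient for convergence in probability.*

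2) *Suppose $k_n=o(\sqrt n)$. Then $\sqrt n\,(S_n-F)$ converges in law in $C[0,1]$ to $B\circ F$ if and only if $k_n\ge3$ for all large $n$.*

**Proof.** *Sufficiency.* By the theorems of Glivenko–Cantelli and Donsker, it is enough to show that $\|S_n-F_n\|$ tends to zero almost surely in 1), and is $o_P(n^{-1/2})$ in 2).

Put $\bar h=\max_ih_i$. Lemma 3 and (7) give, with constants independent of $k$,
$$\|S_n-F_n\|\le C\,\frac kn\max_j\frac{\bar h^{\,p}}{h_{j+1}\cdots h_{j+p}}\le C\,\frac kn\Big(\max_{i\le N+1}\frac{\zeta_i}k\Big)^p\max_j\,(k^p\eta_j).\tag{14}$$
We divide the values of $n$ into three classes.

*The class $k\ge n^{1/10}$.* By Chernoff's bound, all $\zeta_i/k$ with $i\le N+1$ lie in $[1/2,2]$, except on events whose probabilities are summable in $n$. Outside these events $\|S_n-F_n\|\le Ck/n$, which suffices for both parts.

*The class $3\le k<n^{1/10}$.* Since $\mathbb Ee^{\zeta_1/(2k)}\le2$, we have $\max_i\zeta_i/k\le6\ln n$ except on events of probability $O(n^{-2})$. The moments
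$$\mathbb E(k/\zeta_1)^{2.9}=k^{2.9}\,\frac{\Gamma(k-2.9)}{\Gamma(k)}$$
are bounded over $k\ge3$. Hence $\mathbb P(\max_jk^p\eta_j>t)\le Cnt^{-2.9}$.

For $t=n^{0.8}$ these probabilities are summable, and (14) gives $\|S_n-F_n\|=O(n^{-0.1}(\ln n)^p)$ almost surely. For $t=n^{0.35}$ they tend to zero, and (14) gives $\|S_n-F_n\|=O_P(n^{-0.55}(\ln n)^p)$.

*The class $k=2$.* This class occurs only in part 1). The failure probabilities need not be summable here, so we treat all $n\in(m/2,m]$ at once, with $m$ running through the powers of two.

For a suitable $K$, all spacings of $X_1,\dots,X_{m/2}$ in $[0,1]$ are at most $K(\ln m)/m$, except on an event of probability $O(1/m)$. Each cell has one or two observations in its interior. So outside this event, $\bar h\le3K(\ln m)/m$ for all $n\in(m/2,m]$.

Call points $v_0<\dots<v_{2p}$ of $\{0,1,X_1,\dots,X_m\}$ *bad* if the numbers $u_r=m(v_{2r}-v_{2r-2})$, $1\le r\le p$, satisfy
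$$\max_ru_r\le3K\ln m,\qquad u_1\cdots u_p\le m^{-2/3}.$$
Integrate over $v_0$ and over the points of odd index. The expected number of bad tuples is then at most
$$Cm\int_{[0,3K\ln m]^p}\mathbf 1\Big\{\prod u_r\le m^{-2/3}\Big\}\prod u_r\,du\le Cm^{1-7/6}\int_{[0,3K\ln m]^p}\prod u_r^{-3/4}\,du\le Cm^{-1/6}(\ln m)^{p/4}.$$
Tuples containing $0$ or $1$ obey the first bound without the factor $m$.

These bounds are summable over the powers of two. So almost surely, for large $m$, there is no bad tuple, and any $p$ consecutive cells satisfy $\prod(mh_i)>m^{-2/3}$. The first inequality in (14) now gives $\|S_n-F_n\|\le Cm^{-1/3}(\ln m)^p$ for all $n\in(m/2,m]$.

*Necessity.* Suppose $k_n=1$ along a subsequence. Then $a_n\ge1$ there, and Theorem 1 shows that $\|S_n-F\|$ does not tend to zero in probability. So the convergence fails in both 1) and 2).

Suppose $k_n=2$ along a subsequence. If $p\ge2$, then $\sqrt n\,a_n\to\infty$, and Theorem 1 gives $\sqrt n\,\|S_n-F\|\to\infty$ in probability along it. If $p=1$, the limit law (13) is strictly smaller than $\mathbb P(\sup B\le z)$, because $\lambda>0$. In either case the convergence in 2) fails. ∎
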